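# Compatible Function Approximation Suffices for Sample-Efficient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of natural policy gradient rests on compatible function approximation: the advantage of each log-linear policy is linear in the features that define the policy class. Known guarantees need more than this, such as coverage, a simulator, or a critic that also fits exploration bonuses. We show that in finite-horizon MDPs no further assumption is needed for polynomial sample complexity. With $d$ features and horizon $H$, our algorithm finds an $\varepsilon$-optimal policy in $\tilde O(d^2H^3/\varepsilon^2+d^4H^8/\varepsilon)$ online episodes. Only the episodes in the first term use reward feedback, and that term is optimal in $d$ and $\varepsilon$ up to logarithms. A second algorithm has regret $\tilde O(d^{3/2}H^3\sqrt K)$ over $K$ episodes. We never model state values and assume nothing about policies outside the class. The method adapts the combination of duels and synthetic rewards developed for preference-based RL. The guarantees are statistical: the algorithms use exhaustive search.

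## 1 Introduction

To choose an action, an agent only needs to know how the available actions differ. Actor-critic methods are built on this observation. For a log-linear policy, the *compatible* critic [21, 11] fits the advantage by a linear function of the policy's centered features and leaves the state value unmodelled. The same choice is standard for dynamic treatment regimes [18, 19] and semiparametric bandits [9, 16]. There the baseline, such as a patient's overall health, is far more complex than the effect of a treatment.

To our knowledge, it has remained open whether an accurate compatible critic is enough for learning. Bounds for natural policy gradient [2] involve a distribution mismatch coefficient or a condition number, which can be exponential in the horizon. Policy cover methods [1] avoid this by asking the critic to fit bonus-augmented rewards as well. Value-based methods assume that $Q^\pi$ is linear for *all* policies [23], or that linear functions are closed under Bellman backups [25]. Linearity for the optimal policy alone allows exponential lower bounds [22]. This leaves the following question.

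> **Can an agent explore with polynomially many episodes if it knows only that its own policies have linear advantages?**

Our starting point is the PEPS algorithm of Xu et al. [24] for tabular preference-based RL, where values are also unavailable. PEPS works backward through the layers. It reaches each state by optimizing a synthetic reward, and there it lets two actions duel with a common continuation, so that unknown offsets cancel.

Duels carry over to our problem. The synthetic reward, which is the indicator of a state, does not, because its advantages need not be linear. We instead use *the expected outcome of a duel* as the synthetic reward. Its advantages are linear, but the reward itself is unknown. The main work is to optimize it anyway.

**Our Contributions.** We answer the question positively for finite-horizon MDPs with one policy parameter per layer.

- We find an $\varepsilon$-optimal policy with $\tilde O(d^2H^3/\varepsilon^2)$ scored episodes and $\tilde O(d^4H^8/\varepsilon)$ unscored ones (Theorem 8). Neither bound depends on the number of states or actions. At least $\Omega(d^2/\varepsilon^2)$ scores are necessary.
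- We obtain regret $\tilde O(d^{3/2}H^3\sqrt K+dH^3\eta K)$ when the critic has error $\eta$ (Theorem 10).
- Our assumption contains all-policy linear realizability, linear Bellman completeness, and models with arbitrary baseline dynamics (Proposition 1). One algorithm therefore handles all three.

**Related Work.** The closest result is that of Weisz, György and Szepesvári [23], who gave the first polynomial online bound when every policy has a linear $Q$-function. In that model, Mhammedi [17] gave an oracle-efficient algorithm, and Ke et al. [14] gave an efficient one for deterministic transitions. We borrow two ideas from [23]: differences between policies produce new realizable functions, and a failed consistency check can constrain the parameter.

The analyses in [23, 17] rely on every function dominated by the action gaps having linear backups. This is proved using arbitrary policies, and it fails in our setting (see the example behind Proposition 2). Linear Bellman completeness is treated in [25], and efficiently in [6]. Karimi and Tan [13] study computational hardness when realizability is restricted to a policy class.

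Our elimination scheme is related to OLIVE [10] and bilinear classes [5], which need a small class containing $Q^*$. Our first test is a form of G-estimation [18, 19]. The use of several accuracy levels to obtain regret bounds follows [4].

## 2 Problem Setup

**MDP Formulation.** The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, and the action set is $\mathcal A$. Both are finite but arbitrarily large. The initial distribution, the transitions $P$ and the mean reward $r\ge0$ are unknown. Mean rewards sum to at most 1 along any path from any state.

Policies are Markov and may be randomized. For a decision rule or policy $p$, we write $F(s,p)=\mathbb E_{a\sim p(s)}F(s,a)$. For any reward function $f$, let $Q_f^\pi$ be the action-value function and $J_f(\pi)$ the expected total reward. We drop the subscript when $f=r$, and put $J^*=\max_\pi J(\pi)$.

**Feedback and sample complexity.** Every episode starts from the initial distribution. The learner sees the trajectory. It may then request a single *score* $R\in[0,1]$, whose mean given the trajectory and the past is $\sum_h r(s_h,a_h)$. As in [24], we count episodes and feedback separately.

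The observed return is a score. So is a preference against a fixed trajectory under a linear link, for an affinely rescaled reward. The regret of playing $\pi^1,\dots,\pi^K$ is $\sum_k(J^*-J(\pi^k))$.

**Actors.** We are given features $\phi(s,a)\in\mathbb R^d$ and a tolerance $\eta\in(0,1/2]$. An *actor* is a known family of decision rules $\{p_\theta\}_{\theta\in\mathbb R^d}$ with
$$\langle\phi(s,p_\theta),\theta\rangle\ge\max_a\langle\phi(s,a),\theta\rangle-\eta\quad\text{for all }s,\theta.\tag{1}$$
Three examples are:

- the greedy rule;
- the log-linear rule $p_\theta(a|s)\propto\exp(\langle\phi(s,a),\theta\rangle\log|\mathcal A|/\eta)$;
- the *perturbed* rule, which is greedy for $\theta+\zeta$ with $\zeta$ a sufficiently small isotropic Gaussian.

For $w=(w_1,\dots,w_H)$, the policy $\pi_w$ uses $p_{w_h}$ in layer $h$. Let $\Pi=\{\pi_w\}$.

### 2.1 Compatible Critics

We call a difference $Q(s,a)-Q(s,a')$ a *contrast*.

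**Assumption 1.** For every $\pi\in\Pi$ and every $h$ there is $\theta\in\mathbb R^d$ such that, for all $s\in\mathcal S_h$ and $a,a'\in\mathcal A$,
$$\big|Q^\pi(s,a)-Q^\pi(s,a')-\langle\phi(s,a)-\phi(s,a'),\theta\rangle\big|\le\eta.$$

For log-linear policies, $\nabla\log\pi(a|s)$ is proportional to $\phi(s,a)-\phi(s,\pi)$. Assumption 1 then says, up to a factor of two in $\eta$, that the compatible critic has uniform error at most $\eta$.

**Proposition 1.** *Assumption 1 holds for every $\eta>0$ in each of the following cases.*

1. *$Q^\pi$ is linear in $\phi$ on each layer for every policy $\pi$ (any actor).*
2. *For every $\theta$, the function $r(s,a)+\mathbb E[\max_{a'}\langle\phi(s',a'),\theta\rangle\mid s,a]$ is linear in $\phi$ on each layer, where the second term is zero in layer $H$ (perturbed actor).*
3. *On each layer $h$, $P(s'|s,a)=P_0(s'|s)+\langle\phi(s,a),\nu(s')\rangle$ and $r(s,a)=r_0(s)+\langle\phi(s,a),\rho_h\rangle$, with $P_0$ and $r_0$ arbitrary (any actor).*

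Case 2 is an observation of Golowich and Moitra [8]. The next proposition shows that Assumption 1 implies neither all-policy realizability nor a small class of value functions.

**Proposition 2.** *For every $m$ there is a family of MDPs with $H=2$, two actions and a common feature map with $d=1$, satisfying Assumption 1 for the log-linear actor and every $\eta>0$, such that:*

1. *in each member, features that make the contrasts of all policies linear must have dimension at least $m$;*
2. *the family has $2^m$ optimal $Q$-functions at pairwise sup-distance $1/2$.*

**Normalization.** Let $B=3\sqrt d$, $\mathbb G=\frac{\eta}{2\sqrt d}\mathbb Z^d$ and $\mathbb G_b=\{\theta\in\mathbb G:\|\theta\|\le b\}$. After a change of coordinates and a doubling of $\eta$, we may assume that $\|\phi(s,a)-\phi(s,a')\|\le1$ and that the parameters in Assumption 1 lie in $\mathbb G_B$ (Appendix B). Note also that (1) and Assumption 1 stay true if $\eta$ is increased.

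## 3 Testing Advantages without Values

We first identify the synthetic rewards that inherit Assumption 1. We then give two tests and bound how often a guess that passes both can be wrong. All proofs are in Appendix A.

**Definition 1.** A reward function $f$ is *$k$-linear* if, for every $\pi\in\Pi$ and every $h$, some $\theta\in\mathbb G_{kB}$ represents the contrasts of $Q_f^\pi$ on $\mathcal S_h$ with error at most $k\eta$.

Thus $r$ is 1-linear, and the sum of a $k$-linear and a $k'$-linear reward is $(k+k')$-linear.

**Lemma 3 (Duel outcomes are linear rewards).** *Let $f$ be $k$-linear, let $\kappa\in\Pi$, and let $p,q$ be rules of the actor. For every $h$, both of the following are $2k$-linear:*
$$f_1(s,a)=1_{s\in\mathcal S_h}\big[Q_f^\kappa(s,p)-Q_f^\kappa(s,q)\big],\qquad f_2(s,a)=1_{s\in\mathcal S_h}\big[Q_f^\kappa(s,p)-Q_f^\kappa(s,a)\big].$$

The next lemma is the population version of policy search by dynamic programming [3].

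**Lemma 4.** *If $f$ is $k$-linear, there is $w\in\mathbb G_{kB}^H$ such that each $w_h$ represents the contrasts of $Q_f^{\pi_w}$ on $\mathcal S_h$ with error at most $k\eta$. Moreover, $J_f(\pi_w)\ge\max_\pi J_f(\pi)-(k+1)H\eta$.*

We regard the policy $\pi$ that was played as part of the episode, and define the observable vector
$$M=\big(1,\ (\phi(s_t,\pi)-\phi(s_t,p_0))_{t\le H}\big).$$

**Lemma 5.** *Let $f$ be $k$-linear with $|f|\le2$ and $\max_\pi\mathbb E_\pi\sum_t|f(s_t,a_t)|\le U$. There are a vector $\omega$ with $\|\omega\|\le2H+\sqrt HkB$ and a function $X$ of the episode such that, under every policy $\pi$,*
$$\Big|\sum_tf(s_t,\pi)-\langle M,\omega\rangle-X\Big|\le Hk\eta,\qquad\mathbb E_\pi X=0,\qquad|X|\le4H^2,\qquad\mathbb E_\pi X^2\le2H^2U.$$

Set $D=dH+2$ and $\Gamma=100dH^2/\eta$. Let $T$ be the least positive integer with $2^T>(1+1600T^3\Gamma^4)^{2D}$, and let $\xi=1/(10\sqrt T)$. Then $T=\Theta(dH\log\Gamma)$ and $H\log|\mathbb G_{2B}|=O(T)$. Shorter vectors are padded with zeros to length $D$.

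**Definition 2.** A *candidate* is a pair $(Z,v)$, where $Z$ maps episodes to $\mathbb R^D$, $v\in\mathbb R^D$, and $\|Z\|,\|v\|\le\Gamma$. A *record* is a list whose $j$-th entry consists of a map $Z_j$ and a batch of episodes. We write $\hat{\mathbb E}_j$ for the empirical mean over that batch. A candidate *passes* a record of length $k$ if
$$\sum_{i\le k}\big(\langle\hat{\mathbb E}_iZ,v\rangle-1\big)^2\le\frac1{64},\tag{T1}$$
$$\min_{\|\omega\|\le\Gamma}\ \sum_{i\le j}\big(\langle\hat{\mathbb E}_iZ_j,v\rangle-\langle\hat{\mathbb E}_iM,\omega\rangle\big)^2\le\xi^2\quad\text{for every }j\le k.\tag{T2}$$

In our applications $Z$ encodes a guessed policy and $v$ a guessed critic. The quantity $\langle Z,v\rangle$ is the return with the guessed loss of each decision added back. It is normalized so that a correct guess has mean 1 under every policy, which is what (T1) checks.

Since $Z$ depends nonlinearly on the guess, the usual dimension argument does not apply to (T1) alone. Test (T2) therefore pairs the *new* critic with each *previously refuted* policy. For the true critic this pairing gives a linear reward by Lemma 3, so its mean is linear in the mean of $M$ by Lemma 5.

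**Lemma 6 (Elimination).** *Suppose that each entry $k$ of a record comes from a candidate $(Z_k,v_k)$ that passes the first $k-1$ entries and satisfies $\langle\hat{\mathbb E}_kZ_k,v_k\rangle\le1/2$. Then the record has fewer than $T$ entries.*

The lemma is deterministic. Each refutation reveals either a new direction of $M$ or a new linear constraint on $v$.

## 4 Combining Navigation and Policy Search

### 4.1 Compatible Exploration and Policy Search (CEPS)

Fix $\varepsilon,\delta\in(0,1)$, and let $\iota=\log\frac{2dH}{\varepsilon\delta}$ and $\gamma=\varepsilon/(2H)$. For a large absolute constant $c_0$, put
$$n=\lceil c_0H^3T(T+\iota)/\gamma\rceil,\qquad N=\lceil c_0d\iota/\gamma^2\rceil.$$
Let $T_1=O(d\iota)$ be the least positive integer with $2^{T_1}>(1+T_1(32B/\gamma)^2)^d$. We write $x_{\theta,\theta'}(s)=\phi(s,p_\theta)-\phi(s,p_{\theta'})$.

At layer $h$, CEPS keeps a set $\mathcal C$ of plausible critics. The subroutine NAVIGATE looks for a policy that leads to states where two members of $\mathcal C$ disagree about a duel.

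Its candidates are indexed by tuples $(w,\theta,\theta',g)$. Here $w_t\in\mathbb G_{2B}$ for $t<h$, $w_t=0$ for $t\ge h$, $\theta,\theta'\in\mathcal C$ and $g\in[\gamma,1]$. The tuple defines
$$Z=\big((\phi(s_t,p_{w_t})-\phi(s_t,\pi))_{t<h},\ x_{\theta,\theta'}(s_h)\big),\qquad v=(w_1,\dots,w_{h-1},\theta)/g.$$
It claims that $p_\theta$ beats $p_{\theta'}$ by $g$ on average over the states reached by $\pi_w$.

**Algorithm 1: NAVIGATE$(h,\mathcal C)$**

1. Start with an empty record.
2. If no candidate passes the record, return $\bot$. Otherwise choose one that does.
3. Play $\pi_w$ for $n$ unscored episodes.
4. If the batch mean of $\langle Z,v\rangle$ exceeds $1/2$, return $(\pi_w,\theta,\theta')$. Otherwise append $Z$ and the batch to the record, and go to step 2.

Fix a continuation $\hat\pi\in\Pi$, and let $\theta^*\in\mathbb G_B$ be its parameter in layer $h$. Define
$$\ell_\theta(s)=\max_aQ^{\hat\pi}(s,a)-Q^{\hat\pi}(s,p_\theta),\qquad L=\max_{\theta\in\mathcal C}\max_\pi\mathbb E_\pi\ell_\theta(s_h).$$
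The inner maximum ranges over all policies.

**Lemma 7.** *NAVIGATE uses at most $Tn$ episodes. If $\theta^*\in\mathcal C\subseteq\mathbb G_B$ and $\eta\le\gamma/(c_0TH^2)$, then with probability at least $1-\delta/(2HT_1)$:*

1. *if it returns $\bot$, then $L<2\gamma$;*
2. *if it returns $(\pi,\theta,\theta')$, then $\mathbb E_\pi\langle x_{\theta,\theta'}(s_h),\theta\rangle\ge\gamma/4$.*

**Algorithm 2: CEPS**

Initialize $\hat w=0$. For $h=H,\dots,1$, set $\mathcal C=\mathbb G_B$ and do the following for $k=1,\dots,T_1$.

1. Call NAVIGATE$(h,\mathcal C)$. If it returns $\bot$, set $\hat w_h$ to any element of $\mathcal C$ (if there is one) and move to layer $h-1$.
2. Otherwise it returns $(\pi,\theta,\theta')$. Play $N$ duels. In each, follow $\pi$ up to $s_h$ and draw a uniform sign $\chi$. Act by $p_\theta$ if $\chi=1$ and by $p_{\theta'}$ otherwise. Then follow $\pi_{\hat w}$ and request the score $R$.
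3. Let $\hat y_k$ and $\hat x_k$ be the batch means of $2\chi R$ and $x_{\theta,\theta'}(s_h)$. Set
$$\mathcal C=\Big\{u\in\mathbb G_B:\ \sum_{i\le k}(\hat y_i-\langle\hat x_i,u\rangle)^2\le(\gamma/32)^2\Big\}.$$

Output $\pi_{\hat w}$.

**Theorem 8.** *There is an absolute constant $c_1$ such that the following holds. Suppose Assumption 1 holds with $\eta\le\varepsilon/(c_1dH^4\iota)$, and run CEPS with $\eta$ raised to this value. With probability at least $1-\delta$, its output satisfies $J(\pi_{\hat w})\ge J^*-\varepsilon$. It uses*
$$O\Big(\frac{d^2H^3\iota^2}{\varepsilon^2}\Big)\text{ scored episodes}\quad\text{and}\quad O\Big(\frac{d^4H^8\iota^4}{\varepsilon}\Big)\text{ unscored episodes.}$$

A standard linear bandit construction (see [20]) matches the first bound in $d$ and $\varepsilon$.

**Proposition 9.** *Let $\varepsilon\le1/20$. An algorithm that is $\varepsilon$-optimal with probability $7/8$ on all instances with an exact critic needs a budget of $\Omega(d^2/\varepsilon^2)$ scores, even for $H=1$.*

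### 4.2 Regret Minimization

The same tests apply directly to the true reward. Raise $\eta$ to at least $1/K$, and let
$$\varepsilon_{\min}=\max\{c_0TH^2\eta,\ d^{3/2}H^3/\sqrt K\}.$$
We may assume $\varepsilon_{\min}\le1$, since otherwise Theorem 10 below is trivial. Let $j^*=\lfloor\log_2(1/\varepsilon_{\min})\rfloor$ and $m^*=T(j^*+1)$. For each level $j=0,\dots,j^*$, put
$$\varepsilon_j=2^{-j},\qquad n_j=\lceil c_0H^3T(m^*+\log(1/\delta))/\varepsilon_j^2\rceil.$$
A pair $(w,g)\in\mathbb G_B^H\times[0,1]$ defines the level-$j$ candidate
$$Z_w=\big(1,\ R,\ (\phi(s_t,p_{w_t})-\phi(s_t,\pi))_{t\le H}\big),\qquad v^{(j)}=(\varepsilon_j-g,\ 1,\ w)/\varepsilon_j.$$

**Algorithm 3: Optimistic elimination**

Keep one record per level, and stop after $K$ episodes.

1. Among pairs $(w,g)$ whose level-$j$ candidate passes record $j$ for every $j$, choose one with the largest $g$. If there is none, play arbitrarily from now on.
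2. For $j=0,\dots,j^*$, play $\pi_w$ for $n_j$ scored episodes. If their mean score is at most $g-\varepsilon_j/2$, append $Z_w$ and this batch to record $j$ and go to step 1.
3. If the pair survives every level, play $\pi_w$ from now on.

**Theorem 10.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 3 has regret $\tilde O(d^{3/2}H^3\sqrt K+dH^3\eta K)$. The notation hides powers of $\log(2dHK/\delta)$.*

### 4.3 Discussion

**Comparing with policy gradient theory.** Theorems 8 and 10 contain no coverage coefficient, and they assume nothing about rewards other than $r$. In return, we measure the critic's error uniformly, whereas [1, 2] allow average-case errors.

**Comparing with value-based RL.** Proposition 2 shows that the results of [23, 17, 25] do not cover our model. In the special case of all-policy realizability, [23] uses $\tilde O(d^7H^{11}/\varepsilon^2)$ steps with per-step rewards in $[0,1]$. On that scale, and with the feature map known in advance, Theorem 8 gives $\tilde O(d^2H^6/\varepsilon^2+d^4H^{10}/\varepsilon)$ steps. Under Bellman completeness, the specialized regret bound of [25] is sharper than Theorem 10.

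**Why navigation is cheap.** The synthetic reward is essentially nonnegative and has optimal value about $L$, so the variances in the tests scale with $L$. Navigation needs only constant relative accuracy. Its cost therefore scales as $1/\varepsilon$.

## 5 Conclusion

An accurate compatible critic is enough for sample-efficient online RL in finite-horizon MDPs. Three questions remain open. Our algorithms search an exponentially large grid, and we do not know whether polynomial time is possible under Assumption 1. We have no matching lower bound for the powers of $H$, or for the factor $d^{3/2}$ in the regret. Finally, Lemma 3 splices policies across layers, so it does not cover a class with one parameter shared by all layers.

## A Proofs

We use two standard facts from Appendix B: the performance difference lemma (Lemma 11) and a concentration bound for batch means (Lemma 12).

### A.1 Proof of Proposition 1

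Case 1 is immediate. In case 3, the contrasts of any policy $\pi$ have parameter $\rho_h+\sum_{s'\in\mathcal S_{h+1}}\nu(s')Q^\pi(s',\pi)$.

For case 2, let $\mathcal L$ be the finite-dimensional space of functions on $\mathcal S_h\times\mathcal A$ that are linear in $\phi$. Taking $\theta=0$ gives $r\in\mathcal L$. Define $\Psi_\theta(s')=\mathbb E_\zeta\max_a\langle\phi(s',a),\theta+\zeta\rangle$. Subtracting $r$ and averaging over $\zeta$ gives $P\Psi_\theta\in\mathcal L$ for every $\theta$.

The maximum is Lipschitz in $\theta$, and almost surely its gradient is the feature of the maximizing action. Hence $\nabla_\theta\Psi_\theta(s')=\phi(s',p_\theta)$. Since $\mathcal L$ is closed, differentiating in a direction $u$ gives $P\langle\phi(\cdot,p_\theta),u\rangle\in\mathcal L$. Backward induction now shows that $Q^{\pi_w}$ is linear on every layer. ∎

### A.2 Proof of Proposition 2

The first layer has states $1,\dots,m$, drawn uniformly. State $i$ pays $r_0(i)\in\{0,1/2\}$ under both actions, and the family is indexed by $r_0$. From $i$, action 1 leads to a copy $i'$ and action 0 leads to a dead state. At $i'$, action $a\in\{0,1\}$ pays $a/2$. The dead state pays nothing. Let $\phi(s,a)=a$, except that $\phi=0$ at the dead state.

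The contrasts in layer 2 have parameter $1/2$. The contrast of a policy $\pi$ at state $i$ is $\pi(1|i')/2$. For a log-linear policy this does not depend on $i$, so Assumption 1 holds. Over all policies these contrasts span $\mathbb R^m$, which proves the first claim. The second follows from $Q^*(i,a)=r_0(i)+a/2$. ∎

### A.3 Proof of Lemma 3

Fix $\pi\in\Pi$ and a layer $t$. For $t>h$, both action-value functions vanish. For $t=h$, $Q_{f_1}^\pi$ has zero contrasts, and the contrasts of $Q_{f_2}^\pi$ are the negatives of those of $Q_f^\kappa$.

Let $t<h$. Write $\pi^p$ for the policy that follows $\pi$ before layer $h$, $p$ in layer $h$, and $\kappa$ afterwards. Both $\pi^p$ and $\pi^q$ belong to $\Pi$, and they agree before layer $h$. Hence
$$Q_{f_1}^\pi=Q_f^{\pi^p}-Q_f^{\pi^q}\quad\text{on }\mathcal S_t\times\mathcal A.$$
The difference of their parameters lies in $\mathbb G_{2kB}$ and has error at most $2k\eta$. For $f_2$, the same identity holds with $q$ equal to the rule of $\pi$ in layer $h$. ∎

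### A.4 Proof of Lemma 4

On $\mathcal S_h$, the function $Q_f^{\pi_w}$ depends only on $w_{h+1},\dots,w_H$. We can therefore choose $w_H,\dots,w_1$ in turn, taking $w_h$ to be the parameter from Definition 1. By (1),
$$Q_f^{\pi_w}(s,a)-Q_f^{\pi_w}(s,p_{w_h})\le(k+1)\eta\quad\text{for all }s\in\mathcal S_h,\ a\in\mathcal A.$$
Lemma 11 completes the proof. ∎

### A.5 Proof of Lemma 5

Let $\pi_0$ be the policy with $w=0$. Put $Q=Q_f^{\pi_0}$ and $V(s)=Q(s,p_0)$, and let $\theta_t$ be the parameter of $Q$ in layer $t$. Define
$$\omega=(J_f(\pi_0),\theta_1,\dots,\theta_H),\qquad X=\sum_t\big(V(s_t)-\mathbb E_\pi[V(s_t)\mid s_1,\dots,s_{t-1}]\big).$$
The Bellman equation gives $f(s_t,\pi)=Q(s_t,\pi)-\mathbb E_\pi[V(s_{t+1})\mid s_t]$, with $V(s_{H+1})=0$. Summing over $t$,
$$\sum_tf(s_t,\pi)=J_f(\pi_0)+\sum_t\big[Q(s_t,\pi)-Q(s_t,p_0)\big]+X.$$
The first two terms on the right are together within $Hk\eta$ of $\langle M,\omega\rangle$.

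The variable $X$ is a sum of martingale differences and $|V|\le2H$. So $\mathbb E_\pi X=0$ and $|X|\le4H^2$. Applying the definition of $U$ to the policy that switches from $\pi$ to $\pi_0$ in layer $t$ gives $\mathbb E_\pi|V(s_t)|\le U$. Therefore $\mathbb E_\pi X^2\le\sum_t\mathbb E_\pi V(s_t)^2\le2H^2U$. ∎

### A.6 Proof of Lemma 6

Suppose the record has at least $T$ entries, and keep the first $T$. Let
$$m_i=\hat{\mathbb E}_iM,\qquad\lambda=\frac{\xi^2}{4\Gamma^2},\qquad\Sigma_k=\lambda I+\sum_{i<k}m_im_i^\top.$$
Call entry $k$ *new* if $m_k^\top\Sigma_k^{-1}m_k>1$, and *old* otherwise. A new entry satisfies $\det\Sigma_{k+1}\ge2\det\Sigma_k$.

For an old entry $k$, put $\alpha_i=m_i^\top\Sigma_k^{-1}m_k$ for $i<k$, and $e=\lambda\Sigma_k^{-1}m_k$. Direct calculation gives
$$m_k=\sum_{i<k}\alpha_im_i+e,\qquad\|\alpha\|^2+\|e\|^2/\lambda=m_k^\top\Sigma_k^{-1}m_k\le1.$$
Every $m_i$ has first coordinate 1, so $\sum_i\alpha_i\ge1-\sqrt\lambda\ge7/8$. Define
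$$u_k=\sum_{i<k}\alpha_i\hat{\mathbb E}_iZ_k-\hat{\mathbb E}_kZ_k.$$
By (T1), Cauchy–Schwarz and $\langle\hat{\mathbb E}_kZ_k,v_k\rangle\le1/2$,
$$\langle u_k,v_k\rangle\ge\tfrac78-\tfrac18-\tfrac12=\tfrac14.\tag{2}$$

Now let $l>k$. Test (T2) for $v_l$ with $j=k$ provides a vector $\omega$ with $\|\omega\|\le\Gamma$. Its residuals $\rho_i=\langle\hat{\mathbb E}_iZ_k,v_l\rangle-\langle m_i,\omega\rangle$ satisfy $\sum_{i\le k}\rho_i^2\le\xi^2$. Thus
$$|\langle u_k,v_l\rangle|=\Big|\sum_{i<k}\alpha_i\rho_i-\rho_k-\langle e,\omega\rangle\Big|\le\sqrt2\,\xi+\sqrt\lambda\,\Gamma\le2\xi.\tag{3}$$

Let $\Lambda_l=\lambda I+\sum_{k<l,\ k\text{ old}}u_ku_k^\top$. By (3), for $l\le T$,
$$v_l^\top\Lambda_lv_l\le\xi^2/4+4(T-1)\xi^2\le1/25.$$
If $l$ is old, then (2) and Cauchy–Schwarz give $u_l^\top\Lambda_l^{-1}u_l\ge1$. Hence $\det\Lambda_{l+1}\ge2\det\Lambda_l$.

So every entry at least doubles one of two nondecreasing determinants. We have $\|m_i\|\le\Gamma$, $\|u_k\|\le2\sqrt T\,\Gamma$ and $1/\lambda=400T\Gamma^2$. It follows that
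$$2^T\le\det(\Sigma_{T+1}/\lambda)\det(\Lambda_{T+1}/\lambda)\le(1+1600T^3\Gamma^4)^{2D}.$$
This contradicts the choice of $T$. ∎

### A.7 Proof of Lemma 7

All candidates satisfy the norm bounds of Definition 2, so Lemma 6 limits the call to $T$ batches. We condition on everything that happened before the call.

**Part 2.** On the candidate's own batch, the first $h-1$ blocks of $Z$ vanish. So a triple is returned only if the batch mean of $\langle x_{\theta,\theta'}(s_h),\theta\rangle$ exceeds $g/2\ge\gamma/2$.

By (1), the variable $Y=\langle x_{\theta,\theta'}(s_h),\theta\rangle+\eta$ lies in $[0,2B]$. Apply Bernstein's inequality with a union bound over the batches. With probability at least $1-\delta/(4HT_1)$, every batch satisfies
$$\hat{\mathbb E}Y\le\tfrac32\mathbb EY+O(B(T+\iota)/n)\le\tfrac32\mathbb EY+\gamma/20.$$
For a returned triple, then, $\mathbb EY\ge3\gamma/10$ and $\mathbb EY-\eta\ge\gamma/4$.

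**Part 1.** Assume $L\ge2\gamma$. We construct one candidate that, with high probability, passes the record throughout the call.

*The true candidate.* Let $\theta^\circ\in\mathcal C$ attain the maximum in $L$. Define
$$f^\circ(s,a)=1_{s\in\mathcal S_h}\big[Q^{\hat\pi}(s,p_{\theta^*})-Q^{\hat\pi}(s,p_{\theta^\circ})\big].$$
On $\mathcal S_h$ this equals $\ell_{\theta^\circ}-\ell_{\theta^*}$, and $0\le\ell_{\theta^*}\le2\eta$ by (1) and Assumption 1. By Lemma 3, $f^\circ$ is 2-linear.

Let $w^\circ$ be given by Lemma 4 for $f^\circ$. Put $\kappa=\pi_{w^\circ}$, $G=Q_{f^\circ}^\kappa$ and $g^\circ=J_{f^\circ}(\kappa)$. Then
$$1\ge g^\circ\ge L-2\eta-3H\eta\ge L/2\ge\gamma.$$
Let $(Z^\circ,v^\circ)$ be the candidate indexed by $w^\circ_1,\dots,w^\circ_{h-1}$ and $(\theta,\theta',g)=(\theta^*,\theta^\circ,g^\circ)$.

*Pairing $v^\circ$ with any map.* Let $Z$ be the map indexed by any $(w,\theta,\theta')$. Define
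$$f_Z(s,a)=\begin{cases}G(s,p_{w_t})-G(s,a),&s\in\mathcal S_t,\ t<h,\\ Q^{\hat\pi}(s,p_\theta)-Q^{\hat\pi}(s,p_{\theta'}),&s\in\mathcal S_h,\\0,&\text{otherwise.}\end{cases}$$
Since $w^\circ_t$ and $\theta^*$ represent the relevant contrasts, every episode satisfies
$$\Big|g^\circ\langle Z,v^\circ\rangle-\sum_tf_Z(s_t,\pi)\Big|\le2H\eta.\tag{4}$$
Apply Lemma 3 to $f^\circ$ for the layers before $h$, and to $r$ for layer $h$. This shows that $f_Z$ is $4H$-linear. Also $|f_Z|\le2$.

For $t<h$ we have $|G(s,a)|\le\mathbb E_\kappa[(\ell_{\theta^\circ}+\ell_{\theta^*})(s_h)\mid s_t=s,a_t=a]$. Consider the policy that follows $\pi$ before layer $t$, maximizes $|G|$ in layer $t$, and then follows $\kappa$. The definition of $L$, applied to this policy, gives
$$\mathbb E_\pi\max_a|G(s_t,a)|\le2L.$$
In layer $h$ we have $|f_Z|\le\ell_\theta+\ell_{\theta'}$, whose mean is also at most $2L$. So Lemma 5 applies with $U=4HL$.

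Combining Lemma 5 with (4), we obtain $\omega_Z$ with $\|\omega_Z/g^\circ\|\le\Gamma$, and a variable $X_Z$ that is centered under every policy, such that
$$|g^\circ\langle Z,v^\circ\rangle-\langle M,\omega_Z\rangle-X_Z|\le6H^2\eta,\qquad|X_Z|\le4H^2,\qquad\mathbb E_\pi X_Z^2\le8H^3L.\tag{5}$$

*Pairing $v^\circ$ with $Z^\circ$.* The contrasts of $G$ vanish from layer $h$ on. So by Lemma 11, the variable $X^\circ=\sum_tf_{Z^\circ}(s_t,\pi)-g^\circ$ is centered under every policy. It satisfies $|X^\circ|\le3H$ and $\mathbb E_\pi(X^\circ)^2\le2HU=8H^2L$. By (4),
$$|g^\circ(\langle Z^\circ,v^\circ\rangle-1)-X^\circ|\le2H\eta.\tag{6}$$

*Concentration.* There are $e^{O(T)}$ maps $Z$. Apply Lemma 12 to $X^\circ$ and to every $X_Z$, with total failure probability $\delta/(4HT_1)$. In (T2) use $\omega=\omega_{Z_j}/g^\circ$. By (5) and (6), every residual vector in (T1) and (T2) has Euclidean norm at most
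$$\frac{O(1)}{g^\circ}\left(\sqrt{\frac{H^3L(T+\iota)}n}+\frac{H^2(T+\iota)}n+\sqrt TH^2\eta\right)=O\Big(\frac1{\sqrt{c_0T}}\Big).$$
Here we used $g^\circ\ge L/2\ge\gamma$, the value of $n$, and the bound on $\eta$. For large $c_0$ this is at most $\xi\le1/8$. So $(Z^\circ,v^\circ)$ always passes, and $\bot$ is not returned. ∎

### A.8 Proof of Theorem 8

With the stated $\eta$ we have $T=O(dH(\iota+\log c_1))$. Hence $\eta\le\gamma/(c_0TH^2)$ once $c_1$ is large enough, even after the doubling in the normalization.

Fix a layer $h$. The continuation $\hat\pi=\pi_{\hat w}$ is already final in the later layers, so $\theta^*$ stays fixed while layer $h$ is processed.

**The true critic stays in $\mathcal C$.** In a duel, the reward collected before layer $h$ is independent of $\chi$. Therefore
$$\mathbb E[2\chi R\mid s_h]=Q^{\hat\pi}(s_h,p_\theta)-Q^{\hat\pi}(s_h,p_{\theta'}),$$
which is within $\eta$ of $\langle x_{\theta,\theta'}(s_h),\theta^*\rangle$. By Lemma 12, with probability at least $1-\delta/(4H)$,
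$$\Big(\sum_i(\hat y_i-\langle\hat x_i,\theta^*\rangle)^2\Big)^{1/2}\le O\big(\sqrt{d\iota/N}\big)+\sqrt{T_1}\,\eta\le\gamma/32.$$

**Some call returns $\bot$.** Suppose call $k$ returns $(\pi,\theta,\theta')$, and put $\Delta_k=\theta-\theta'$. By (1), $\langle x_{\theta,\theta'}(s),\theta'\rangle\le\eta$ for all $s$. Lemma 7 then gives
$$\mathbb E_\pi\langle x_{\theta,\theta'}(s_h),\Delta_k\rangle\ge\gamma/4-\eta.$$
The variable inside is bounded by $2B$ in absolute value. Hoeffding's inequality yields $\langle\hat x_k,\Delta_k\rangle\ge\gamma/8$, except with probability $\delta/(4HT_1)$.

Let $W_k=(\gamma/(32B))^2I+\sum_{i<k}\hat x_i\hat x_i^\top$. Both $\theta$ and $\theta'$ were in $\mathcal C$ at call $k$, so
$$\Delta_k^\top W_k\Delta_k\le2(\gamma/16)^2\le(\gamma/8)^2.$$
Thus $\hat x_k^\top W_k^{-1}\hat x_k\ge1$ and $\det W_{k+1}\ge2\det W_k$. If all $T_1$ calls returned triples, we would have $2^{T_1}\le(1+T_1(32B/\gamma)^2)^d$. This contradicts the choice of $T_1$.

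**Optimality.** The failure probabilities over all layers and calls sum to at most $\delta$. Outside these events, every layer ends with $\bot$, and Lemma 7 gives $\mathbb E_\pi\ell_{\hat w_h}(s_h)<2\gamma$ for every policy $\pi$. For an optimal policy $\pi^*$, Lemma 11 gives
$$J^*-J(\pi_{\hat w})\le\sum_h\mathbb E_{\pi^*}\ell_{\hat w_h}(s_h)\le2H\gamma=\varepsilon.$$

**Sample complexity.** There are at most $HT_1N$ scored episodes and $HT_1Tn$ unscored ones. Substituting $T_1=O(d\iota)$ and $T=O(dH\iota)$ gives the stated bounds. ∎

### A.9 Proof of Proposition 9

Take one state, $\mathcal A=\{\pm1\}^d$ and $\phi(a)=a$. Let $\beta=5\varepsilon\le1/4$. For $z\in\{\pm1\}^d$, let the score be Bernoulli with mean $1/2+\beta\langle a,z\rangle/d$. The contrasts are exactly linear.

If $z$ and $z'$ differ in one coordinate, each score contributes at most $64\beta^2/(3d^2)$ to the KL divergence between the transcripts. With at most $3d^2/(128\beta^2)$ scores, Pinsker's inequality bounds their total variation distance by $1/2$.

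For uniform $z$, an action drawn from the output policy then errs in each coordinate with probability at least $1/4$. Its expected suboptimality is at least $\beta/2=2.5\varepsilon$. An algorithm that succeeds with probability $7/8$ has expected suboptimality at most $\varepsilon+2\beta/8=2.25\varepsilon$, a contradiction. ∎

### A.10 Proof of Theorem 10

For the analysis, let the algorithm continue beyond $K$ episodes. On a batch played by $\pi_w$,
$$\langle\hat{\mathbb E}Z_w,v^{(j)}\rangle=1+(\hat{\mathbb E}R-g)/\varepsilon_j.$$
So a batch is recorded exactly when this number is at most $1/2$. Since $\varepsilon_j\ge\eta$, the norm bounds of Definition 2 hold. By Lemma 6, each record has fewer than $T$ entries. Hence at most $m^*$ pairs are ever chosen, and each level has at most $m^*$ batches.

**A near-optimal pair always passes.** Let $w^\circ$ be given by Lemma 4 for $f=r$. Put $G=Q^{\pi_{w^\circ}}$ and $g^\circ=J(\pi_{w^\circ})\ge J^*-2H\eta$. Let $v^\circ$ be the level-$j$ vector of $(w^\circ,g^\circ)$.

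For $w\in\mathbb G_B^H$ and $s\in\mathcal S_t$, define $f_w(s,a)=r(s,a)+G(s,p_{w_t})-G(s,a)$. By Lemma 3 this is $(2H+1)$-linear, and $|f_w|\le2$. The variable $Y=R-\sum_tr(s_t,\pi)$ is centered and bounded by $H$. Every episode satisfies
$$\Big|\varepsilon_j\big(\langle Z_w,v^\circ\rangle-1\big)-\Big(Y+\sum_tf_w(s_t,\pi)-g^\circ\Big)\Big|\le H\eta.\tag{7}$$

For (T1), take $w=w^\circ$. The variable $Y+\sum_tf_{w^\circ}(s_t,\pi)-g^\circ$ is centered under every policy by Lemma 11, and it is bounded by $H+1$.

For (T2), apply Lemma 5 to $f_w$ with $U=2H$ to obtain $\omega_w$ and $X_w$. Take $\omega=(\omega_w+(\varepsilon_j-g^\circ)e_1)/\varepsilon_j$, where $e_1$ is the first basis vector. Then $\|\omega\|\le\Gamma$. By (7), $\varepsilon_j(\langle Z_w,v^\circ\rangle-\langle M,\omega\rangle)$ is within $4H^2\eta$ of $X_w+Y$. This variable is centered, is bounded by $5H^2$, and has second moment at most $10H^3$.

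Apply Lemma 12 to these variables, and to $R-J(\pi)$, with a union bound over $w$ and $j$. We apply it to *all* batches of level $j$, recorded or not. Restricting to the recorded batches only decreases a sum of squares, so the selection causes no bias.

Write $\iota'=m^*+\log(1/\delta)$. With probability at least $1-\delta$, every residual vector at every level $j$ has norm at most
$$\frac{O(1)}{\varepsilon_j}\left(\sqrt{\frac{H^3\iota'}{n_j}}+\frac{H^2\iota'}{n_j}+\sqrt TH^2\eta\right)\le\xi,$$
and every level-$j$ batch satisfies $|\hat{\mathbb E}R-J(\pi)|\le\varepsilon_j/2$. On this event $(w^\circ,g^\circ)$ always passes, so every chosen pair has $g\ge g^\circ$.

**Summing the regret.** If a pair survives level $j$, then $J(\pi_w)\ge g-\varepsilon_j\ge J^*-2\varepsilon_j$. Each episode at level $j$ therefore has regret at most $4\varepsilon_j$, which also holds trivially for $j=0$. Each episode in step 3 has regret at most $4\varepsilon_{\min}$. The total is at most
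$$4m^*\sum_{j\le j^*}n_j\varepsilon_j+4K\varepsilon_{\min}=\tilde O\Big(\frac{d^3H^6}{\varepsilon_{\min}}+K\varepsilon_{\min}\Big)=\tilde O\big(d^{3/2}H^3\sqrt K+dH^3\eta K\big).\qquad∎$$

## B Auxiliary Lemmas

**Lemma 11 (Performance difference [12]).** *For any reward $f$ and any policies $\pi,\kappa$,*
$$J_f(\pi)-J_f(\kappa)=\sum_t\mathbb E_\pi\big[Q_f^\kappa(s_t,\pi)-Q_f^\kappa(s_t,\kappa)\big].$$

**Lemma 12.** *Consider a martingale difference sequence split into at most $m$ consecutive batches of length $n$. Suppose its terms are bounded by $F$ in absolute value and have conditional variance at most $\sigma^2$. Let $\bar X_i$ be the batch means, and let $x=m\log5+\log(1/\delta)$. With probability at least $1-\delta$,*
$$\Big(\sum_i\bar X_i^2\Big)^{1/2}\le2\sigma\sqrt{2x/n}+2Fx/n.$$

*Proof.* Pad missing batches with zeros. For a fixed unit vector $u\in\mathbb R^m$, the sum $\sum_iu_i\bar X_i$ has martingale increments bounded by $F/n$ and total conditional variance at most $\sigma^2/n$. By Freedman's inequality [7], it exceeds $\sigma\sqrt{2x/n}+Fx/n$ with probability at most $e^{-x}$. Take a union bound over a $1/2$-net of the unit sphere of size at most $5^m$. The norm is at most twice the maximum over this net. ∎

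**The normalization of Section 2.1.** Fix a layer, and let $\mathcal X$ be its set of feature differences $\phi(s,a)-\phi(s,a')$. The Kiefer–Wolfowitz theorem [15] gives a distribution on $\mathcal X$ whose second moment matrix $\Sigma$ has range $\operatorname{span}\mathcal X$ and satisfies $x^\top\Sigma^+x\le d$ on $\mathcal X$.

Let $S=((d\Sigma)^+)^{1/2}$. Replace $\phi$ by $S\phi$, each critic parameter $\theta$ by $(d\Sigma)^{1/2}\theta$, and the actor by $u\mapsto p_{Su}$. This preserves (1) and Assumption 1. Feature differences now have norm at most 1. Each new parameter has squared norm
$$d\,\mathbb E\langle x,\theta\rangle^2\le d(1+\eta)^2\le4d.$$
Rounding to the grid of spacing $\eta/\sqrt d$ moves a parameter by at most $\eta/2$. After $\eta$ is doubled, this grid is $\mathbb G$, and the rounded parameter lies in $\mathbb G_B$ and satisfies Assumption 1.
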